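# Which price mechanisms can be predicted from the clients' marginals alone?

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger, Carata and Schölkopf predict the price of cloud resources by treating the clients' demands as independent given a shared context. Their error bound is small only if the context nearly reveals every demand. We ask which price mechanisms make the prediction accurate for *every* joint distribution of demands, with no context at all.

Zero error forces the mechanism to consult a single randomly chosen client. We determine how small the Kullback–Leibler error $\varepsilon$ must be for this to remain approximately true. With $K$ clients, the necessary and sufficient condition is $\varepsilon=K^{-\omega(1)}$ for demand alphabets of bounded size, and $\varepsilon=e^{-\omega(K)}$ for unrestricted alphabets. We also find the largest possible distance of such a mechanism from an additive one. Its order is $\min\{1,\sqrt\varepsilon\log K\}$ and $\min\{1,\sqrt{\varepsilon K}\}$, respectively.

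## 1 Introduction

A cloud provider turns the demands $X_1,\dots,X_K$ of its clients into an outcome $Z$, such as a price vector, by a public mechanism $p(z|x_1,\dots,x_K)$. The clients would like to predict $Z$, but a hidden confounder correlates their demands. Geiger, Carata and Schölkopf [1] let each client publish $p(x_k|c)$ for an agreed context $C$, and predict

$$\bar p(z)=\sum_{c,x}p(z|x)\,p(c)\prod_k p(x_k|c). \tag{1}$$

They prove $\mathrm D(p(Z)\|\bar p(Z))\le\sum_k \mathrm H(X_k|C)$, which trades privacy against predictability.

This bound ignores the mechanism, and in their simulation the true error lies far below it. Since the provider chooses the mechanism, it is natural to ask whether a good choice can remove the need for $C$.

One choice works: draw a client at random and look only at her demand. Our question is whether anything substantially different becomes possible once a small error is tolerated.

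### 1.1 Contributions

- We find the exact error thresholds below which every mechanism is close to a single-client mechanism (Propositions 2 and 3). Above them, we construct mechanisms that beat every zero-error mechanism by a constant on a bounded objective.
- We determine, up to constant factors and for all $K$ and $\varepsilon$, how far a mechanism with error $\varepsilon$ can be from additive (Propositions 4 and 5).

As $K\to\infty$, an error of at most $\varepsilon$ forces the distance to tend to zero **if and only if** the following holds:

| Distance to | Bounded alphabets | Unrestricted alphabets |
|---|---|---|
| single-client mechanisms | $\varepsilon=K^{-\omega(1)}$ | $\varepsilon=e^{-\omega(K)}$ |
| additive maps | $\varepsilon=o(1/\log^2K)$ | $\varepsilon=o(1/K)$ |

### 1.2 Structure

Section 2 gives the definitions and treats zero error. Sections 3 and 4 treat the two rows of the table. Section 5 covers earlier work and Section 6 concludes. All proofs are in the appendix.

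## 2 Background

### 2.1 Mechanisms and their integration error

All alphabets are finite, $K\ge2$, and logarithms are natural. A *mechanism* $W$ assigns a distribution $W_x=W(\cdot|x)$ on $\mathcal Z$ to each *profile* $x\in\mathcal X=\prod_k\mathcal X_k$. The purchasing policies of [1] are absorbed into $W$, and the provider's parameter $X_0$ counts as another client.

For a distribution $P$ on $\mathcal X$, let $\bar P$ be the product of its marginals, and write $P\Phi=\sum_xP(x)\Phi(x)$. Write $P\sim P'$ if $\bar P=\bar P'$. The *integration error* of $W$ is

$$\kappa(W)=\sup_P\mathrm D(PW\|\bar PW).$$

By joint convexity of $\mathrm D$, this is also the worst error of (1) over all contexts.

Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$. Since $\frac12\|p-q\|_1\le h(p,q)\le\sqrt{\mathrm D(p\|q)}$, we have

$$\delta(W):=\sup_{P\sim P'}h(PW,P'W)\le2\sqrt{\kappa(W)}. \tag{2}$$

Our upper bounds use only (2). They therefore remain valid if $\bar PW$ is replaced by any other prediction computed from the marginals.

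### 2.2 Single-client mechanisms and additive maps

A *single-client mechanism* has the form $L(z|x)=\sum_k\lambda_kL_k(z|x_k)$, where $\lambda$ is a probability vector and the $L_k$ are conditional distributions. A map from $\mathcal X$ to a vector space is *additive* if it has the form $A(x)=\sum_kg_k(x_k)$. Define

$$d_{\rm sc}(W)=\min_L\max_x\tfrac12\|W_x-L_x\|_1,\qquad d_{\rm add}(W)=\min_A\max_x\tfrac12\|W_x-A(x)\|_1,$$

where $A$ takes values in $\mathbb R^{\mathcal Z}$ and may have negative entries.

The first distance has an economic meaning. Given a demand distribution $X\sim\nu$ and a payoff $u(x,z)\in[-1,1]$, let $V(W)=\mathbb E\sum_zW(z|X)u(X,z)$. The best single-client mechanism earns

$$V^*=\max_k\sum_{j\in\mathcal X_k}\max_z v_{k,j}(z),\qquad v_{k,j}(z)=\mathbb E\big[1\{X_k=j\}\,u(X,z)\big].$$

The minimax theorem gives

$$2d_{\rm sc}(W)=\max_\nu\min_L\mathbb E\|W_X-L_X\|_1=\max_{\nu,u}\,\big(V(W)-V^*\big). \tag{3}$$

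So $2d_{\rm sc}(W)$ is the largest advantage that $W$ can have over all single-client mechanisms. Our starting point is elementary.

**Proposition 1.** *We have $\kappa(W)=0$ if and only if $W$ is a single-client mechanism. In general, $d_{\rm sc}(W)\le|\mathcal Z|\,\delta(W)$.*

**Example 1.** The simulation in [1] uses $Z=X_1\text{ AND }X_2$. A best additive approximation to the probability of $Z=1$ is $(x_1+x_2)/2-1/4$, which is negative at $(0,0)$. A best single-client approximation is $(x_1+x_2)/3$. Thus $d_{\rm add}=1/4$ and $d_{\rm sc}=1/3$.

Proposition 1 says little when $Z$ is a price vector, since $|\mathcal Z|$ can then be exponential in $K$. We therefore define

$$\Delta_{\rm sc}(K,n,\varepsilon)=\sup d_{\rm sc}(W),\qquad\Delta_{\rm add}(K,n,\varepsilon)=\sup d_{\rm add}(W).$$

Both suprema range over mechanisms with $\kappa(W)\le\varepsilon$, all $|\mathcal X_k|\le n$, and arbitrary $\mathcal Z$. We write $n=\infty$ when the alphabet sizes are unrestricted.

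## 3 Problem 1 – going beyond a single client – and our answer

### 3.1 Problem statement and results

For which $\varepsilon$ is $\Delta_{\rm sc}$ small? Below, $c_0>0$ is an absolute constant.

**Proposition 2.** *Fix $2\le n<\infty$ and $a\ge3$. For all sufficiently large $K$,*

$$\frac{c_0}{\sqrt{a\log a}}\le\Delta_{\rm sc}(K,n,K^{-a})\le\frac{3n}{\sqrt a}.$$

*The lower bound holds with binary demands and $K^{O(a\log a)}$ outputs.*

**Proposition 3.** *Fix $a\ge3$. For all sufficiently large $K$,*

$$c_0e^{-8a}\le\Delta_{\rm sc}(K,\infty,e^{-aK})\le5e^{-a/3}.$$

For instance, there are mechanisms on binary demands for which (1) has error at most $K^{-100}$ under every confounder. By (3), they still beat every zero-error mechanism, on a suitable payoff, by a margin independent of $K$.

### 3.2 Outline of our approach

Both constructions begin with an additive map whose negative mass is tiny at each profile. We clip it to obtain a mechanism, which is then almost perfectly predictable. The location of the negative mass varies with the profile, and this prevents a cheap repair that preserves additivity.

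For the upper bound with bounded alphabets, we sample a few profiles and merge the outputs that they do not distinguish. Proposition 1 then applies. For unrestricted alphabets, we truncate each client's contribution at a low quantile.

## 4 Problem 2 – going beyond additivity – and our answer

### 4.1 Problem statement and results

Closeness to an additive map certifies predictability, because $\frac12\|PW-\bar PW\|_1\le2d_{\rm add}(W)$. The mechanisms of Section 3 are predictable for this reason. Is every predictable mechanism of this kind?

**Proposition 4.** *For $2\le n<\infty$ and all $K\ge2$, $\varepsilon>0$,*

$$\Delta_{\rm add}(K,n,\varepsilon)\asymp\min\{1,\sqrt\varepsilon\log K\},$$

*with implied constants depending only on $n$.*

**Proposition 5.** *For all $K\ge2$, $\varepsilon>0$,*

$$\Delta_{\rm add}(K,\infty,\varepsilon)\asymp\min\{1,\sqrt{\varepsilon K}\},$$

*with absolute implied constants.*

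### 4.2 Outline of our approach

The upper bound in Proposition 4 rests on an exact identity for majorities. Start with $N$ profiles. From the viewpoint of one client, deleting each with probability $1/2$ has the same effect on the majority as adding $N$ new profiles with uniform marginals. A predictable mechanism can hardly tell these operations apart, and we apply this fact at $O(\log K)$ scales.

The matching mechanism compresses the profile at a random resolution and reports on the compressed demand of a random client. Compression is nonlinear, but its departures from linearity at different resolutions are nearly orthogonal.

With large alphabets, we splice profiles together instead of taking majorities. In the matching example, each demand is a line in a grid and the mechanism responds to intersections of the lines.

### 4.3 Discussion

The constructions mark the limits of what is possible and are not proposed as tariffs. As in [1], we leave incentives aside. Privacy here concerns what clients publish in advance; the realized outcome may still reveal information.

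## 5 Related work

The prediction (1) and its entropy bound are due to [1]. The cost of assuming independence for a scalar objective is the correlation gap of Agrawal et al. [2]. Mechanism design from marginals alone is considered, for example, in [3]. Single-client mechanisms are the random dictatorships of social choice [4], which also arise in aggregation under adversarial correlation [5]. These works concern payoffs or incentives, whereas we require the whole output distribution to be predictable.

Mathematically, the closest work is on approximately additive maps. Kalton and Roberts [6] proved dimension-free stability for scalar set functions. Under our stronger hypothesis, the scalar case is just linear programming duality. For vector values, dimension-free stability fails, as follows from the theory of twisted sums [7–10]; see [11] for the connection with stability constants.

In particular, a logarithmic obstruction is familiar from Kalton and Peck [8], and doubling arguments in this area go back to [7]. Proposition 4 adds a matching upper bound on the cube, and an example with values in the probability simplex that reaches constant distance. We know of no earlier version of the thresholds in Propositions 2, 3 and 5.

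Several tools are borrowed. Section A.2 uses hypercontractivity [12], Schechtman's sampling method for subspaces of $L_1$ [13], and sampling and duality ideas from the dense model theorem [14]. The compression in Section A.4 is a penalized, multiscale form of the regularity argument of [15]. The grid is the number-on-the-forehead input structure [16], and splicing profiles is familiar from direct sum testing [17].

## 6 Conclusions

The trade-off between privacy and predictability in [1] disappears exactly for single-client mechanisms. With bounded alphabets, any polynomially small error already admits substantially different mechanisms. These must remain nearly additive until the error reaches order $1/\log^2K$. With unrestricted alphabets, the two transitions occur at exponentially small error and at order $1/K$.

All four thresholds are exact. We leave open the factor $\sqrt{\log a}$ in Proposition 2, the constant in the exponent in Proposition 3, and the optimal dependence on $n$.

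## A Appendix

Throughout, $\delta=\delta(W)$ unless stated otherwise. Adding ignored clients or duplicating letters preserves $\kappa$ and does not decrease either distance. In particular, lower bounds for $n=2$ hold for all $n\ge2$.

### A.1 Two lemmas and proof of Proposition 1

**Lemma 1.** *Let $\Phi$ map $\mathcal X$ to a finite-dimensional normed space, and let $d$ be its uniform distance from the additive maps. There are a random profile $X$ and a map $u$ into the dual unit ball such that $\mathbb E[u(X)|X_k]=0$ for all $k$ and $\mathbb E\langle u(X),\Phi(X)\rangle=d$.*

*Proof.* By Hahn–Banach, some functional $(r(x))_x$ with $\sum_x\|r(x)\|\le1$ annihilates the additive maps and takes the value $d$ at $\Phi$. Write $r(x)=\nu(x)u(x)$ with $\nu$ a distribution and $\|u(x)\|\le1$. ∎

**Lemma 2.**

*(a) Suppose all $|\mathcal X_k|\le n$, and let $\mu$ be the output distribution for a uniform profile. For each $x$ there is a distribution $p$ with $W_x\le np$ and $h(p,\mu)\le\delta$.*

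*(b) Suppose $W(z|x)=\mu(z)w_x(z)$ for some distribution $\mu$, with $\frac12\le w_x\le\frac32$. Then*

$$\kappa(W)\le2\sup_P\|Pw-\bar Pw\|_{L_2(\mu)}^2\le8d_{\rm add}(W).$$

*Proof.* (a) Put mass $1/n$ on $x$, complete it to a distribution $P$ with uniform marginals, and take $p=PW$.

(b) The first inequality follows from $\mathrm D\le\chi^2$. Since $|Pw-\bar Pw|\le1$, the squared norm is at most $\|PW-\bar PW\|_1\le4d_{\rm add}(W)$. ∎

*Proof of Proposition 1.* A single-client mechanism is additive, so its error is zero.

Conversely, every additive mechanism $\sum_kg_k(z|x_k)$ is single-client. For each $z$, subtract from each $g_k(z|\cdot)$ its minimum and add the sum of these minima to $g_1$. That sum is a value of the mechanism, so all $g_k$ are now nonnegative. The masses $\sum_zg_k(z|x_k)$ add up to one for every $x$, so each is a constant $\lambda_k$.

Now let $N=|\mathcal Z|$ and apply Lemma 1 to the scalar function $W(z|\cdot)$. The positive and negative parts of $\nu u$ have equal marginals and mass at most $1/2$. Hence this function is within $\delta/2$ of an additive function $A(z|\cdot)$.

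The additive map $A'=A+(1-\sum_zA)/N$ has total mass one and is within $\delta$ of $W$ in each entry. Thus $A'+\delta\ge W$, and $L=(A'+\delta)/(1+N\delta)$ is an additive mechanism with $\|L_x-W_x\|_1\le2N\delta$. ∎

### A.2 Proof of Proposition 2

**Upper bound.** Fix $\nu,u$ as in (3). Draw independent pairs $(X^i,u^i)$, $i\le t$, where $X^i\sim\nu$ and $u^i\in\{\pm1\}^{\mathcal Z}$ has conditional mean $u(X^i,\cdot)$. Let $\hat V$ and $\hat v_{k,j}$ be the corresponding empirical versions of $V$ and $v_{k,j}$.

Call $z$ *bad* if $\hat v_{k,j}(z)>\max_{z'}v_{k,j}(z')+\eta$ for some $k,j$. By Hoeffding's inequality, each $z$ is bad with probability at most $nKe^{-t\eta^2/2}$. By Lemma 2(a), the quantity $b=\max_xW_x(\text{bad})$ satisfies

$$\mathbb Eb\le n\big(nKe^{-t\eta^2/2}+\delta\big).$$

Suppose some output is good. Replace all bad outputs by a good one, and then merge outputs with the same pattern $(u^i(z))_{i\le t}$. The resulting mechanism $W'$ has at most $2^t$ outputs, all good, and $\delta(W')\le\delta$ by data processing.

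Every single-client mechanism on these outputs has empirical payoff at most $V^*+n\eta$. Applying Proposition 1 to $W'$ gives

$$\hat V(W)\le V^*+n\eta+2^{t+1}\delta+2b.$$

If all outputs are bad, then $b=1$ and this holds trivially.

Take expectations, with $t=\lceil\frac a4\log_2K\rceil$, $\eta=4/\sqrt a$ and $\delta\le2K^{-a/2}$. By (3), $d_{\rm sc}(W)\le2n/\sqrt a+o(1)$.

**Lower bound.** Fix $\rho\in(0,\frac12]$ and let $K\to\infty$. Put

$$\eta=\rho/48,\qquad r=\lceil4\eta^{-2}\log K\rceil,\qquad\gamma=c_1/\log(1/\rho),\qquad\ell=\lfloor\gamma\log K\rfloor.$$

Let $\mathcal V$ be the space of polynomials of degree at most $\ell$ on $\{\pm1\}^r$, with norms taken under the uniform measure. If the absolute constant $c_1$ is small enough, then $N=\dim\mathcal V\le(er/\ell)^\ell\le K^{1/3}$ for large $K$.

*Step 1: placing the clients.* There are points $v_1,\dots,v_K\in\{\pm1\}^r$ such that

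$$\frac1K\sum_k|q(v_k)|\le6\|q\|_1\qquad\text{for all }q\in\mathcal V. \tag{4}$$

To see this, choose them independently and uniformly. If $\|q\|_1=1$, then $\|q\|_\infty\le N$. By the Chernoff bound, the average then exceeds $3$ with probability at most $e^{-K/N}$. A union bound over a $\frac12$-net of the unit sphere, of size at most $5^N$, gives (4).

*Step 2: an almost bounded linear map.* For $x\in\{\pm1\}^K$, define $f_x\in\mathcal V$ by

$$\mathbb E[f_xq]=\frac1{6K}\sum_kx_kq(v_k)\qquad(q\in\mathcal V).$$

By (4) and Hahn–Banach, $f_x$ is the orthogonal projection onto $\mathcal V$ of some $F_x$ with $\|F_x\|_\infty\le1$.

Let $T_\rho$ be the noise operator, which multiplies terms of degree $j$ by $\rho^j$. Put $\phi_x=T_\rho f_x$, which is linear in $x$. Bonami's inequality [12] states that $\|T_\sigma g\|_{1+\sigma^{-2}}\le\|g\|_2$ for $0<\sigma\le1$. With $s=1+(2\rho)^{-2}$, it gives

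$$\|T_\rho F_x-\phi_x\|_s\le\|T_{1/2}(F_x-f_x)\|_2\le2^{-\ell-1}.$$

Since $|T_\rho F_x|\le1$, we have $(|\phi_x|-2)^+\le|T_\rho F_x-\phi_x|^s$. Let $\psi_x$ be $\phi_x$ clipped to $[-2,2]$. Then, for every $x$,

$$\|\phi_x-\psi_x\|_1\le2^{-(\ell+1)s}\le\tau:=K^{-\gamma\log2/(4\rho^2)}.$$

*Step 3: the mechanism.* Let $G$ be the set of $y\in\{\pm1\}^r$ with $|y\cdot v_k|\le\eta r$ for all $k$. By Hoeffding's inequality, $G$ has measure at least $1-2/K$. Define

$$W(y,b|x)=\frac{1+b\,\psi_x(y)/4}{2|G|}\qquad(y\in G,\ b=\pm1).$$

Replacing $\psi$ by $\phi$ gives an additive map. So $d_{\rm add}(W)\le\tau/4$, and $\kappa(W)\le2\tau$ by Lemma 2(b).

*Step 4: the payoff.* Draw $i\in[r]$ and a sign $\sigma$ uniformly, and set $X_k=\sigma v_{k,i}$. Use the payoff $u(x,(y,b))=\mathbb E[\sigma by_i|X=x]$.

For uniform $y$, the definition of $f_x$ gives $\mathbb E_y[\sigma y_i\phi_X(y)]=\rho/6$. Hence $V(W)\ge\rho/24-O(\tau+1/K)$. On the other hand,

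$$v_{k,j}(y,b)=\frac{jb}{2r}\,v_k\cdot y\le\frac\eta2\qquad(j=\pm1),$$

so $V^*\le\eta$. By (3), $2d_{\rm sc}(W)\ge\rho/48-o(1)$.

Finally take $\rho=c_2/\sqrt{a\log a}$. For a small absolute constant $c_2$, we get $\tau\le K^{-2a}$ and therefore $\kappa(W)\le K^{-a}$. There are at most $2^{r+1}=K^{O(a\log a)}$ outputs. ∎

### A.3 Proof of Proposition 3

**Upper bound.** Fix $\nu$, and put $\pi=\bar\nu$ and $\mu=\pi W$. Let $\pi^{k,j}$ be $\pi$ with coordinate $k$ fixed to $j$. Define

$$\xi_k(\cdot|j)=\pi^{k,j}W-\mu,\qquad A(z|x)=\mu(z)+\sum_k\xi_k(z|x_k).$$

The mixture $\frac1K\sum_k\pi^{k,x_k}$ has the same marginals as the mixture of the point $x$ and $\pi$ with weights $\frac1K$ and $1-\frac1K$. Hence $\|W_x-A(x)\|_1\le2K\delta$. In particular, $e(z)=\mathbb E_\pi A(z|X)^-$ satisfies $\sum_ze(z)\le2K\delta$.

Fix $s\in(0,\frac12]$ and an output $z$, which we suppress. Let $t_k$ be an $s$-quantile of $\xi_k=\xi_k(z|X_k)$, and let $b_k=\mathbb E(t_k-\xi_k)^+$. Since $\mathbb E\xi_k=0$, we have $t_k\le b_k$.

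Restrict the law of $X_k$ to the fraction $s$ on which $\xi_k$ is lowest, splitting an atom if necessary. The new law has density at most $1/s$, and under it $\xi_k$ has mean $t_k-b_k/s$. Averaging $A$ under the product of these laws gives

$$\mu+\sum_kt_k+s^{-K}e\ \ge\ \frac1s\sum_kb_k\ \ge\ 0. \tag{5}$$

Together with $t_k\le b_k$, this implies $\sum_kb_k\le2s(\mu+s^{-K}e)$. Now set

$$A'=A+\sum_k(t_k-\xi_k)^++s^{-K}e=\sum_k(\xi_k-t_k)^++\Big(\mu+\sum_kt_k+s^{-K}e\Big).$$

Since $A'-A$ is nonnegative and additive, its expectations under $\nu$ and $\pi$ agree. Summing over $z$,

$$\gamma:=\mathbb E_\nu\|A'(X)-A(X)\|_1\le2s+4K\delta s^{-K}.$$

By (5), we can write $A'=\sum_kg_k(z|x_k)$ with all $g_k\ge0$, giving the constant term to $g_1$. Let $m_k=\sum_zg_k(z|X_k)$. Because $\sum_z\xi_k=0$, each $m_k$ is a constant plus $\sum_z(t_k-\xi_k)^+$. Therefore

$$\sum_k\mathbb E|m_k-\mathbb Em_k|\le2\gamma,\qquad\sum_k\mathbb Em_k=1+\gamma.$$

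Let $L_k$ be $g_k$ normalized to mass one (arbitrary if its mass is zero), and let $\lambda_k=\mathbb Em_k/(1+\gamma)$. Then $\mathbb E_\nu\|A'(X)-L_X\|_1\le\sum_k\mathbb E|m_k-\lambda_k|\le3\gamma$. By (3),

$$d_{\rm sc}(W)\le K\delta+2\gamma\le4s+9K\delta s^{-K}.$$

Taking $s=e^{-a/3}$ and using $\delta\le2e^{-aK/2}$ proves the bound.

**Lower bound.** Choose a prime $q\in[64e^{4a},128e^{4a}]$ and a large integer $f$. The demand of client $k$ is a line in direction $k$ of the grid $[f]^K$, that is, a tuple $(x_{k,l})_{l\ne k}$.

The mechanism draws a table $b=(b_l(j))_{l\le K,\,j\le f}$ with independent entries in $\mathbb Z_q$. An entry is $0$ with probability $2/(q+1)$ and takes each other value with probability $1/(q+1)$. Put

$$s_k=\sum_{l\ne k}b_l(x_{k,l}),\qquad\alpha(v)=\frac1K\,\#\{k:s_k=v\}.$$

It outputs $(b,v)$, where $v\in\mathbb Z_q$ is drawn with probability proportional to $1-2\min\{\alpha(v),\frac14\}$.

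Unless some $\alpha(v)$ exceeds $\frac14$, this probability equals $(1-2\alpha(v))/(q-2)$. The latter expression is additive in $x$ and always has $\ell_1$-norm at most $2$.

The event that $m$ given clients have equal $s_k$ consists of $m-1$ linear equations in $b$. These are linearly independent, because on tables with constant rows they read $b_k=b_{k'}$. Conditioning on all entries except $m-1$ pivots shows that the event has probability at most $(2/q)^{m-1}$. Thus, for every $x$,

$$\Pr\big(\max_v\alpha(v)>\tfrac14\big)\le\tau:=2^K(2/q)^{K/4-1}.$$

So $d_{\rm add}(W)\le3\tau/2$. Lemma 2(b), with $v$ uniform under $\mu$, gives $\kappa(W)\le12\tau\le e^{-aK}$ for large $K$.

For the payoff, let $X$ consist of the $K$ lines through a uniform grid point $y$, and put $S=\sum_lb_l(y_l)$. Call $b$ *typical* if every value has frequency at least $\frac1{q+1}-\frac1K$ in every row. Choose $f$ so large that this has probability $1-o(1)$. The payoff is $-1$ if $v=S$ or $b$ is atypical, and $0$ otherwise.

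Given $X_k$, we have $S=s_k+b_k(y_k)$ with $y_k$ uniform. Hence $V^*\le-\frac1{q+1}+\frac1K$. Under $W$, the quantity $\alpha(S)$ is the fraction of $k$ with $b_k(y_k)=0$, and has mean $2/(q+1)$. Therefore

$$V(W)\ge-\frac{1-4/(q+1)}{q-2}-o(1)=-\frac1{q+1}+\frac1{(q+1)(q-2)}-o(1).$$

By (3), $2d_{\rm sc}(W)\ge q^{-2}$ for large $K$. ∎

### A.4 Euclidean version and proof of Proposition 4

**Lemma 3.** *Suppose all $|\mathcal X_k|\le n$. Let $\Phi$ map $\mathcal X$ to a Euclidean space of any dimension, with $\|P\Phi-P'\Phi\|\le\delta$ whenever $P\sim P'$. Then $\Phi$ is uniformly within $O(n\delta\log K)$ of an additive map.*

*Proof.* First let $\mathcal X=\{\pm1\}^K$. The even part of $\Phi$ is within $\delta$ of a constant, and the odd part satisfies the hypothesis. So assume $\Phi$ is odd. Subtract a best additive approximation, which may be taken odd. The distance to be bounded is then $d=\max_x\|\Phi(x)\|$.

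Take $(X,u(X))$ from Lemma 1 and multiply both by one independent uniform sign. This gives a pair $(X,U)$ with each $X_k$ uniform and

$$\|U\|\le1,\qquad\mathbb EU=\mathbb E[UX_k]=0,\qquad\mathbb E\langle U,\Phi(X)\rangle=d.$$

Let $(X^i,U^i)$ be independent copies. For an index set $I$, let $M_I$ be the coordinatewise majority of $(X^i)_{i\in I}$, with ties broken by fresh fair coins. Define

$$b_m=\mathbb E\Big\langle\sum_{i\le m}U^i,\ \Phi(M_{[m]})\Big\rangle.$$

Then $b_0=0$ and $b_1=d$. Note that $\mathbb E\|\sum_{i\le m}U^i\|^2\le m$.

*Step 1: a recursion.* Condition on the first $N$ pairs, and let $I$ be a uniform subset of $[N]$. For each $k$, both $2\sum_{i\in I}X_k^i$ and $\sum_{i\le2N}X_k^i$ are distributed as $\sum_{i\le N}X_k^i$ plus $N$ independent uniform signs. So $M_I$ and $M_{[2N]}$ have the same conditional marginals.

Pairing their images under $\Phi$ with $\sum_{i\le N}U^i$ gives expectations $\mathbb Eb_{|I|}$ and $b_{2N}/2$. Hence

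$$|b_{2N}-2\,\mathbb Eb_{|I|}|\le2\delta\sqrt N. \tag{6}$$

Similarly, given the first $2N$ pairs, deleting one uniformly chosen profile preserves the marginals of the majority. Hence

$$|b_{2N-1}-b_{2N}|\le\delta\sqrt{2N}. \tag{7}$$

Let $\beta_m$ be the mean absolute value of a sum of $m$ independent uniform signs. The derivation of (6) and (7) did not use $\mathbb E[UX_k]=0$. Applying it with one coordinate, $\Phi(x)=x$ and $U=X$ shows that $\beta_m$ satisfies both with zero error. Also $\beta_{2N}=2N\binom{2N}N4^{-N}\ge\sqrt N$. Induction on $j$ now gives

$$|b_m-d\beta_m|\le4j\delta\beta_m\qquad(m\le2^j). \tag{8}$$

*Step 2: large $m$.* Put $S=\sum_{i\le m}X^i$ and $\sigma=m^{1/3}$. Let $G$ be a standard Gaussian vector in $\mathbb R^K$, and let $F(s)=\mathbb E\,\Phi(\operatorname{sign}(s+\sigma G))$. Differentiating the Gaussian density shows that the second derivative of $F$ along any sign vector has norm at most $2dK/\sigma^2$.

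Expand $F(S)$ around $S-X^i$ and pair it with $U^i$. The constant and linear terms have mean zero, so $|\mathbb E\langle U^i,F(S)\rangle|\le dK/\sigma^2$.

Each $S_k$ is a simple random walk, so $\Pr(|S_k|\le\sigma|G_k|)=O(\sigma/\sqrt m)$. Thus $\operatorname{sign}(S+\sigma G)\ne M_{[m]}$ with probability $O(Km^{-1/6})$. By Cauchy–Schwarz,

$$b_m\le d\sqrt m\,\Big(Km^{-1/6}+O\big(\sqrt{Km^{-1/6}}\big)\Big).$$

For a suitable power of two $m=O(K^6)$, this is at most $d\beta_m/2$. Then (8) gives $d\le8\delta\log_2m=O(\delta\log K)$.

*Step 3: larger alphabets.* Number each alphabet starting from $0$. Let $x^{(j)}$ keep the entries of $x$ equal to $j$ and set the others to $0$. The list $x^{(1)},\dots,x^{(n-1)}$ has the same marginals as the list consisting of $x$ and $n-2$ zero profiles. So $\Phi(x)$ is within $n\delta$ of $\sum_j\Phi(x^{(j)})-(n-2)\Phi(0)$. Apply the binary case to each summand. ∎

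**Upper bound in Proposition 4.** Take $\mu$ from Lemma 2(a) and put $W'_x=\min\{W_x,4n\mu\}$. The inequality $p-4\mu\le\frac43(\sqrt p-\sqrt\mu)^2$ gives $\|W_x-W'_x\|_1\le2n\delta^2$. Since $h(p,q)^2\le\|p-q\|_1$ for nonnegative vectors, it follows that

$$h(PW',P'W')\le(1+2\sqrt{2n})\,\delta\le4\sqrt n\,\delta\qquad(P\sim P').$$

On the support of $\mu$, define $\Phi(x)=W'_x/\sqrt\mu$. As $W'_x\le4n\mu$, we get $\|P\Phi-P'\Phi\|_2\le16n\delta$. Apply Lemma 3 and multiply the approximation by $\sqrt\mu$. Cauchy–Schwarz yields

$$d_{\rm add}(W)\le O(n^2\delta\log K)+n\delta^2=O(n^2\delta\log K).$$

Together with (2) and $d_{\rm add}\le1$, this is the claim.

**Lower bound in Proposition 4.** Let $0<\theta\le\frac12$. For bounded $K$, use $W(b|x)=(1+\theta bx_1x_2)/2$ with $b=\pm1$. Lemma 2(b) gives $\kappa\le8\theta^2$. Testing with $bx_1x_2$ on uniform profiles gives $d_{\rm add}\ge\theta/2$.

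We may therefore assume that $K$ is a large power of two. Put $J=\lfloor\frac14\log_2K\rfloor$ and use the inner product $\langle f,g\rangle=\frac1K\sum_kf_kg_k$. Let $\mathcal H$ consist of the rows of a $K\times K$ Hadamard matrix and their negatives.

*Step 1: compression.* Define *formulas*, which represent vectors in $[-1,1]^K$, as follows.

- The zero vector has size $0$, and each element of $\mathcal H$ has size $1$.
- For formulas $f,g,g'$ and $t\in\{\pm2^{-i}:0\le i\le J\}$, the coordinatewise clipping of $f+t(g-g')$ to $[-1,1]$ has size $1+|f|+|g|+|g'|$.

For $x\in\{\pm1\}^K$ and $j\ge0$, let $g_j(x)$ minimize $\|x-g\|^2+4^{-j}|g|$, choosing $g_0=0$. Write $s_j=|g_j|$. The minimum equals $1$ for $j=0$ and drops by at least $\frac34\,4^{-j}s_j$ from $j$ to $j+1$. Thus $\sum_j4^{-j}s_j\le\frac43$. Put

$$r_j=x-g_j,\qquad h_l=g_l-g_{l-1},\qquad w_l=4^{-l}(1+s_l+s_{l-1}),$$

so that $\sum_{l\ge1}w_l\le2$ for every $x$.

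*Step 2: near orthogonality.* Compare $g_j(x')$ with the clipping of $g_j(x')+th_l(x)$. Clipping does not increase the distance to $x'$, so optimality gives

$$2t\langle r_j(x'),h_l(x)\rangle\le t^2\|h_l(x)\|^2+4^{l-j}w_l(x).$$

Take $x'=x$, $t=\pm\frac12$ and $j\in\{l-1,l\}$. Since $h_l=r_{l-1}-r_l$, we obtain $\|h_l\|^2\le10w_l$. Taking $t=\pm2^{l-j}$ then gives, for all $x,x'$,

$$|\langle r_j(x'),h_l(x)\rangle|\le6\cdot2^{l-j}w_l(x)\qquad(1\le l\le j\le J).$$

Let $P\sim P'$ and $G_j=(P-P')g_j$. Then $G_j=-(P-P')r_j$ and $G_i=\sum_{l\le i}(P-P')h_l$. So for $i\le j$,

$$|\langle G_i,G_j\rangle|\le12\sum_{l\le i}2^{l-j}(P+P')w_l.$$

Using $\sum_{j\ge l}(j-l+1)2^{l-j}=4$, we find $\|\sum_{j=1}^JG_j\|^2\le384$.

*Step 3: the mechanism.* Let $\Phi=\frac1J\sum_{j=1}^Jg_j$ and define

$$W(k,b|x)=\frac{1+\theta b\,\Phi_k(x)}{2K}\qquad(k\in[K],\ b=\pm1).$$

By Lemma 2(b), $\kappa(W)\le768\,\theta^2/J^2$.

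Consider the statistic $T_W(x)=\sum_{k,b}bx_kW(k,b|x)=\theta\langle x,\Phi(x)\rangle$. For $x\in\mathcal H$ we have $\|r_j\|\le2^{-j}$, so $T_W(x)\ge\theta(1-1/J)$.

For $j\le J$ we always have $s_j\le4^J\le\sqrt K$, and there are only $K^{O(\sqrt K)}$ formulas of that size. Hoeffding's inequality and a union bound therefore give $\mathbb ET_W(X)=O(\theta K^{-1/4}\sqrt{\log K})$ for $X$ uniform on the cube.

For additive $A$, the statistic $T_A$ is a polynomial of degree at most two. It thus has the same mean on $\mathcal H$ as on the cube. Since $|T_W(x)-T_A(x)|\le\|W_x-A(x)\|_1$, we conclude that $4d_{\rm add}(W)\ge\theta(1-o(1))$. Take $\theta=\min\{\frac12,J\sqrt{\varepsilon/768}\}$. ∎

### A.5 Proof of Proposition 5

**Upper bound.** Add dummy clients so that $K$ is a power of two. We may assume $K\delta^2\le\frac12$, since otherwise the bound is trivial. Lemma 1 gives $X$ and $|u|\le1$ with

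$$\mathbb E[u(X,z)|X_k]=0\ \text{ for all }k,z,\qquad\mathbb E\sum_zu(X,z)W(z|X)=2d_{\rm add}(W).$$

For $m=1,2,4,\dots,K$, divide the clients into $m$ equal consecutive blocks. Let $X^i,Y^i$, $i\le m$, be independent copies of $X$. Let the profile $F$ agree with $X^i$ on block $i$, and let $G$ agree with $Y^i$ on block $i$. For $Z\sim W_F$, put

$$S=\sum_iu(X^i,Z),\qquad e_m=\mathbb ES.$$

Then $e_1=2d_{\rm add}(W)$ and $e_K=0$.

We will compare two ways of choosing the input of $W$ that, given the samples, have the same marginals. For any statistic $T$ of the samples and the output, Cauchy–Schwarz gives

$$|\mathbb ET-\mathbb E'T|\le\delta\sqrt{2(\mathbb ET^2+\mathbb E'T^2)}. \tag{9}$$

*Step 1: the second moment.* Let $R=\sum_{i\ne j}u(X^i,Z)u(X^j,Z)$, and let $\Sigma$ be its mean under input $F$. Since $-m\le R\le m^2$, we have $R^2\le m^2(R+2m)$.

Compare choosing between $F$ and $G$ by one fair coin with choosing by a separate fair coin in each block. A term of $R$ has mean zero unless both its blocks come from $F$. In that case it has the same mean as under input $F$. So the two means are $\Sigma/2$ and $\Sigma/4$, and (9) gives

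$$\Sigma/4\le\delta m\sqrt{2\,(3\Sigma/4+4m)}.$$

If $\Sigma>16m$, this implies $\Sigma\le32\delta^2m^2\le16m$, a contradiction. Hence $\mathbb ES^2\le17m$.

*Step 2: halving the blocks.* For $m<K$, let $T=\sum_i\big(u(X^i,Z)+u(Y^i,Z)\big)$. With input uniform on $\{F,G\}$, it has mean $e_m$ and second moment at most $18m$.

Exchange the second half of every block between $F$ and $G$, and again choose one of the two uniformly. This preserves the marginals. Now $T$ has mean $e_{2m}$ and second moment at most $34m$. By (9), $|e_m-e_{2m}|\le\delta\sqrt{104m}$. Summing over $m$ gives $d_{\rm add}(W)=O(\delta\sqrt K)$.

**Lower bound.** Let the demand of client $k$ be a line in direction $k$ of $[2K]^K$. Let $\alpha_y(x)$ count the demanded lines through the point $y$, and put

$$\Phi_y(x)=(\alpha_y(x)-1)^+/K.$$

The incidence graph of the $K$ lines and their intersection points is a forest, because along a cycle some coordinate would change exactly once. Counting its edges gives $\|\Phi(x)\|_1\le1$.

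Each $\Phi_y$ equals the additive function $\alpha_y/K$ minus a function with values in $[0,1/K]$. For $P\sim P'$, the vector $v=P\Phi-P'\Phi$ therefore has $\|v\|_\infty\le1/K$ and $\|v\|_1\le2$. Hence $\|v\|_2^2\le2/K$.

Let $\mu$ be uniform on tuples $z=(b_1,\dots,b_K)$, where each $b_k\in\{\pm1\}^{2K}$ has sum zero. Put $\chi_y(z)=\prod_kb_k(y_k)$. These functions have mean zero. Their covariance matrix is a tensor power, with norm $(2K/(2K-1))^K\le2$. For $0<\theta\le\frac12$, define

$$W(z|x)=\mu(z)\Big(1+\theta\sum_y\Phi_y(x)\chi_y(z)\Big).$$

Lemma 2(b) gives $\kappa(W)\le8\theta^2/K$.

Let $X$ consist of the lines through a uniform point $y$, and test with $\chi_y(z)$. Under $W$ its mean is $\theta(K-1)/K$. Under any additive map its mean is zero, because $\chi_y(z)$ sums to zero along every line. So $d_{\rm add}(W)\ge\theta/4$. Take $\theta=\min\{\frac12,\sqrt{\varepsilon K/8}\}$. ∎
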